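# A SQUARE-ROOT LAW FOR THE LOCAL CONVERGENCE RATE OF STRUCTURED QUASI-NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to an absolute constant factor, the worst-case local convergence factor of the structured Broyden family with unit steps in Hilbert space. Suppose that the iteration operator of the method without updating has norm at most $\delta$, and that its spectrum has logarithmic capacity at most $\gamma\le\delta$. Assume the usual Hölder and positive definiteness conditions, and let the Broyden parameters $\phi_k$ keep $(1+|\phi_k|)\delta$ below an absolute constant. We prove that the r-factor is at most a constant times
$$\delta\,2^{-\sqrt{\frac12\log_2(\delta/\gamma)}}.$$
A finite-time version holds in $R^n$ with constants independent of $n$. Conversely, for every continuous rule that selects $\phi_k$ within the same bound, we construct a quadratic problem in Hilbert space whose r-factor is at least a constant times this quantity. With exact line searches, the r-factor on quadratic problems is $O(\gamma)$.

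## 1. Introduction

We study the speed with which quasi-Newton methods solve
$$\min_{x\in X}f(x),\tag{1.1}$$
where $X$ is $R^n$ or a real Hilbert space. Let $x_*$ be a local minimizer, and suppose that
$$\nabla^2f(x)=C(x)+G(x),\tag{1.2}$$
where only $C(x)$ is available. The main example is nonlinear least squares, with $C(x)$ the Gauss–Newton matrix. A structured quasi-Newton method takes the steps
$$x_{k+1}=x_k+s_k,\qquad (C(x_k)+A_k)s_k=-\nabla f(x_k),\tag{1.3}$$
and improves the approximation $A_k$ of $G(x_k)$ by secant updates.

Structured DFP and BFGS updates were studied by Dennis, Gay and Welsch [2] and by Dennis, Martinez and Tapia [3]. Engels and Martinez [5] proved local q-superlinear convergence for the convex class of the structured Broyden family. Yabe and Yamaki [17], building on Stachurski [15], covered all bounded parameter sequences. These theorems do not say how much the updates gain in a large problem, or whether a wider choice of parameters gains more.

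Explicit superlinear rates for the standard convex class were obtained by Rodomanov and Nesterov [14] and by Jin and Mokhtari [8]; later results are reviewed in [9]. They involve the dimension, or a trace or Frobenius measure of the initial error. In Hilbert space, convergence can be merely linear (Stoer [16]). The closest earlier work is that of Griewank [7], who obtained superlinear convergence of Broyden-like methods for compact initial errors, and otherwise bounded the linear rate in terms of the essential norm of the error. Much more is known for exact line searches on quadratics. The iterates are then those of preconditioned conjugate gradients [11], which benefit from any clustering of the spectrum. Their rate is governed by logarithmic capacity [10].

We find how much of this benefit survives with unit steps. Put $H=\nabla^2f(x_*)$ and
$$T=I-H^{1/2}(C(x_*)+A_0)^{-1}H^{1/2}.\tag{1.4}$$
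This is the linearized iteration operator of (1.3) when $A_0$ is never updated. Define
$$\operatorname{cap}T=\inf\{\|Q(T)\|^{1/m}:\ Q\text{ a monic polynomial of degree }m\ge1\}.\tag{1.5}$$
This number is the logarithmic capacity of the spectrum of $T$. An interval has capacity one quarter of its length, and countable sets do not contribute [13].

Suppose that $\|T\|\le\delta$ and $\operatorname{cap}T\le\gamma\le\delta$. Without updates, the r-factor $\limsup\|x_k-x_*\|^{1/k}$ can equal $\delta$. With exact line searches on a quadratic it is at most $\gamma/(1-\delta)$, as the residual polynomials $Q(t)/Q(1)$ show. Under standard local assumptions, and for $(1+|\phi_k|)\delta$ small, we prove that the worst r-factor with unit steps lies between two constant multiples of
$$\mathcal R(\delta,\gamma)=\delta\,2^{-\sqrt{\frac12\log_2(\delta/\gamma)}},\qquad \mathcal R(\delta,0)=0.\tag{1.6}$$
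Thus, where conjugate gradients are guaranteed $b$ extra binary digits per iteration, unit steps are guaranteed $\sqrt{b/2}+O(1)$. No continuous rule for $\phi_k$ within the stated bound changes this law, whether or not it leaves the convex class.

Section 2 puts the update in a convenient form. Section 3 contains the main lemmas, and Section 4 proves the upper bound. Section 5 proves the lower bound, and Section 6 gives applications.

We write $u^Tv$ for the inner product, extended bilinearly to complex vectors. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\sigma_1(\cdot)\ge\sigma_2(\cdot)\ge\cdots$ are singular values. The letter $K$ denotes absolute constants that may change from line to line. Constants in $O(\cdot)$ are absolute unless stated otherwise. The number $\delta_*>0$ is a sufficiently small absolute constant, on which these constants do not depend.

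## 2. Structured Broyden Family

Let $y_k^\sharp$ approximate $G(x_*)s_k$, and set
$$B_k^\sharp=C(x_{k+1})+A_k,\qquad z_k=C(x_{k+1})s_k+y_k^\sharp,\qquad v_k=\frac{z_k}{s_k^Tz_k}-\frac{B_k^\sharp s_k}{s_k^TB_k^\sharp s_k}.$$
The family of [5, 17] is
$$A_{k+1}=A_k-\frac{B_k^\sharp s_ks_k^TB_k^\sharp}{s_k^TB_k^\sharp s_k}+\frac{z_kz_k^T}{s_k^Tz_k}+\phi_k(s_k^TB_k^\sharp s_k)v_kv_k^T.\tag{2.1}$$
The method is invariant under affine changes of variables. We therefore take $x_*=0$ and $H=I$, so that errors are measured in the norm induced by $H$.

By the *model problem* we mean $f(x)=\frac12\|x\|^2$ with $C$ constant and $z_k=s_k$. For one step on this problem, write $B=C+A=(I-T)^{-1}$ and
$$u=\frac{s}{\|s\|},\quad P=I-uu^T,\quad \alpha=u^TTu,\quad w=PTu,\quad \beta=u^TBu,\quad \theta=1+\phi(\beta(1-\alpha)-1).$$

**Lemma 1** *If $\|T\|\le2\delta$ and $(1+|\phi|)\delta\le\delta_*$, then*
$$T_+=PTP+\frac{\phi\beta}{\theta}ww^T,\qquad \frac{s_+}{\|s\|}=(\beta-1)u+\frac\beta\theta w.\tag{2.2}$$
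*Moreover $\beta=1+\alpha+O(\|Tu\|^2)$, $\theta=1+O(\|Tu\|)$ and $\|T_+\|\le\|T\|$.*

*Proof.* The estimate for $\beta$ follows from $B=I+T+TBT$. It gives $\theta-1=O(|\phi|\|Tu\|^2)=O(\|Tu\|)$.

Put $v=PBu$, and let $\Sigma=PBP-vv^T/\beta$ act on $u^\perp$. Block inversion of $B$ gives
$$\Sigma^{-1}=(I-PTP)|_{u^\perp},\qquad w=\Sigma^{-1}v/\beta,\qquad \theta=1+\phi\,v^T\Sigma^{-1}v/\beta.$$
By (2.1), $B_+=1\oplus(\Sigma+\phi vv^T/\beta)$. Also $s_+=B_+^{-1}(B-I)s$. The Sherman–Morrison formula now yields (2.2).

Let $t=\|T\|>0$. From $tI\pm T\succeq0$ and $t\pm\alpha\le2t$ we get $tP\pm PTP\succeq ww^T/(2t)$. Since $|\phi\beta/\theta|\le1/(2t)$, it follows that $\|T_+\|\le t$. ∎

The last assertion is a local form of Fletcher's eigenvalue property of the convex class [6].

## 3. Basic Preliminaries

We make the following assumptions. The first three are those of [17], with a slightly weaker condition on $C$.

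**(A1)** Near $x_*$, the function $f$ is twice continuously differentiable, $C(x)$ is bounded and self-adjoint, and for some $\xi,p>0$,
$$\|\nabla^2f(x)-H\|\le\xi\|x-x_*\|^p,\qquad \|C(x)-C(x_*)\|\le\xi\|x-x_*\|^p.$$

**(A2)** $H$ is positive definite with bounded inverse.

**(A3)** $\|y_k^\sharp-G(x_*)s_k\|\le\xi\max(\|x_k-x_*\|,\|x_{k+1}-x_*\|)^p\|s_k\|$.

**(A4)** $A_0$ is self-adjoint, the operator (1.4) exists, and for some $\delta>0$ we have $\|T\|\le\delta$ and $(1+|\phi_k|)\delta\le\delta_*$ for all $k$.

If $x_k=x_*$, the iteration stops and all later error bounds are trivial. Otherwise define
$$S_k=\frac{I-(C(x_*)+A_k)^{-1}}{\delta},\qquad u_k=\frac{s_k}{\|s_k\|},\qquad r_k=\frac{\|s_{k+1}\|}{\delta\|s_k\|},$$
together with $P_k=I-u_ku_k^T$ and $w_k=P_kS_ku_k$. Thus $S_0=T/\delta$, and $S_{k+1}-S_k$ has rank at most two.

**Lemma 2** *Assume* (A1)–(A4) *and let $x_0$ be sufficiently close to $x_*$. Then the iteration is well defined and*
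$$\|x_{k+1}\|\le3\delta\|x_k\|,\qquad\|S_k\|\le2,\qquad r_k\le4.\tag{3.1}$$
*There are scalars $a_k,b_k,c_k$ and operators $\Delta_k$ of rank at most four such that*
$$S_{k+1}=P_kS_kP_k+c_kw_kw_k^T+\Delta_k,\qquad|c_k|\le2\delta_*,\quad\|\Delta_k\|\le\varepsilon_k,\tag{3.2}$$
$$\|S_ku_k-a_ku_k-b_ku_{k+1}\|\le\varepsilon_k,\qquad|a_k|+|b_k-r_k|\le K\delta_*r_k^2.\tag{3.3}$$
*Here $\varepsilon_k=\Xi\|x_k\|^p\le1$, and $\Xi$ depends only on $\delta,\xi,p,\|H\|,\|H^{-1}\|$. For the model problem, $\varepsilon_k=0$ and $x_0$ is arbitrary.*

*Proof.* In this proof, the constants multiplying powers of $\|x_k\|$ may depend on the listed data. Suppose that $\|S_k\|\le2$ and that $x_k$ is small. Then $x_{k+1}=\delta S_kx_k+O(\|x_k\|^{1+p})$. This gives the first bound in (3.1) and $|\,\|s_k\|-\|x_k\|\,|\le3\delta\|x_k\|$.

The vectors $z_k/\|s_k\|$ and $B_k^\sharp u_k$ differ by $O(\|x_k\|^p)$ from their model values $u_k$ and $(I-\delta S_k)^{-1}u_k$. Hence both formulas in (2.2), with $\delta S_k$ in place of $T$, hold up to $O(\|x_k\|^p)$. The true and the model increments each have rank at most two, which proves (3.2). Lemma 1 gives $\|S_{k+1}\|\le\|S_k\|+\varepsilon_k$. The induction closes because $\sum\varepsilon_k\le1$ for small $x_0$, and $r_k\le4$ follows.

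Solving the second formula of (2.2) for $w$ gives
$$\delta S_ku_k=\Big(\alpha-\frac{\theta(\beta-1)}{\beta}\Big)u_k+\frac\theta\beta\,\delta r_ku_{k+1}+O(\|x_k\|^p).$$
With $t=\delta\|S_ku_k\|$, the first coefficient is $O(t^2)$ and $\theta/\beta=1+O(t)$. Hence $t\le2\delta r_k+O(\|x_k\|^p)$, and (3.3) follows after enlarging $\Xi$. ∎

Now let $Q$ be monic of degree $m$ with $\|Q(T)\|\le\gamma^m$, where $0<\gamma\le\delta$. Put
$$\Lambda=\log\frac\delta\gamma,\qquad L=\sqrt{\tfrac12\Lambda\log2},\qquad\omega=e^{-3L},\qquad\tau=e^{-K_1m^2\Lambda},$$
where $K_1$ is a large absolute constant. Then $\mathcal R(\delta,\gamma)=\delta e^{-L}$. We consider integers $\ell\ge0$ and $k$ with
$$\sum_{j\ge\ell}\varepsilon_j\le\tau,\qquad k\ge(\ell+1)m\Lambda.\tag{3.4}$$
The next lemma shows that a slow run can change $S_\ell$ appreciably in only a few directions.

**Lemma 3** *In the setting of Lemma 2, suppose that $\Lambda$ exceeds a suitable absolute constant, that* (3.4) *holds, and that $r_0\cdots r_{k-1}\ge e^{-kL}$. Then $S_k-S_\ell$ is the sum of an operator of rank at most $k(L+K)/\Lambda$ and an operator of trace norm at most $K\omega k$.*

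*Proof.* Rescale $Q$ so that it is monic with $\|Q(S_0)\|\le e^{-m\Lambda}$. We may assume that its zeros lie in $[-1,1]$, since projecting them onto this interval does not increase $|Q|$ there. Let $U=[u_0,\dots,u_{k-1}]:R^k\to X$.

*Step 1: a Hessenberg relation.* Substituting (3.3) into (3.2) gives
$$S_{i+1}-S_i=[u_i,u_{i+1}]\Gamma_i[u_i,u_{i+1}]^T+\Delta_i',\tag{3.5}$$
where $\|\Gamma_i\|\le K$, $\|\Delta_i'\|\le K\varepsilon_i$ and $\operatorname{rank}\Delta_i'\le4$. Therefore
$$S_0u_j=a_ju_j+b_ju_{j+1}-\sum_{i<j}[u_i,u_{i+1}]\Gamma_i[u_i,u_{i+1}]^Tu_j-\sum_{i<j}\Delta_i'u_j+O(\varepsilon_j).$$
In matrix form,
$$S_0U=UM+Z+Z',\qquad\operatorname{rank}Z\le5\ell+1,\qquad\|Z'\|_F\le K\tau\sqrt k.\tag{3.6}$$
Here $Z$ collects the term containing $u_k$ and the errors with index below $\ell$. The matrix $M$ is upper Hessenberg with subdiagonal entries $b_j\ge r_j/2$. It has the form $M=M_1+M_2V$, where $\|M_1\|,\|M_2\|\le K$ and $V$ is the strictly upper triangular part of $U^TU$.

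*Step 2: singular values of $Q(M)$.* Put $\mathcal P(Y)=\prod_i\max(1,\sigma_i(Y))$. This is the largest norm of an exterior power of $Y$, so it is submultiplicative. The identity
$$(I+V)^T(I+V)=U^TU+V^TV$$
gives $\|Vy\|\le\|(I+V)y\|$, and hence $\|y\|\le2\|(I+V)y\|$. For $|t|\le1$ we obtain $\max(1,\sigma_i(M-tI))\le K\sigma_i(I+V)$. Since $\det(I+V)=1$,
$$\mathcal P(\widetilde Q(M))\le K^{mk}\quad\text{for every monic divisor }\widetilde Q\text{ of }Q.\tag{3.7}$$

Deleting the first $m$ rows and the last $m$ columns of $Q(M)$ leaves a triangular matrix with diagonal entries $b_jb_{j+1}\cdots b_{j+m-1}$. Each $b_j$ occurs at most $m$ times, and $\min(1,b_j)\ge r_j/4$. Consequently
$$\prod_{i\le k-m}\sigma_i(Q(M))\ge\prod_{j<k}(r_j/4)^m\ge e^{-mk(L+K)}.$$
Let $n_1$ of these singular values be smaller than $\vartheta=e^{-m\Lambda}/\omega$. The product is then at most $\vartheta^{n_1}K^{mk}$ by (3.7). As $L^2\le\Lambda$,
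$$n_1\le\frac{mk(L+K)}{m\Lambda-3L}\le\frac{k(L+K)}\Lambda.$$
By the singular value decomposition there is $Y$ with $\|Y\|\le1/\vartheta$ and $\operatorname{rank}(I-Q(M)Y)\le n_1+m$.

*Step 3: approximation of $U$.* We have
$$U=U(I-Q(M)Y)+Q(S_0)UY-(Q(S_0)U-UQ(M))Y.$$
The middle term has Frobenius norm at most $\omega\sqrt k$. Telescoping with (3.6) gives
$$Q(S_0)U-UQ(M)=\sum_{i=1}^m\widetilde Q_i(S_0)(Z+Z')Q_i(M)$$
for certain monic divisors $Q_i,\widetilde Q_i$ of $Q$, and $\|\widetilde Q_i(S_0)\|\le2^m$.

By (3.7), $Q_i(M)$ is a matrix of rank at most $k/(m\Lambda)$ plus a matrix of norm at most $K^{m^2\Lambda}$. The last sum is therefore an operator of rank at most $m(5\ell+1)+k/\Lambda$ plus an operator of Frobenius norm at most $K^{m^2\Lambda}\tau\sqrt k$. For large $K_1$, condition (3.4) now gives
$$U=U_1+U_2,\qquad\operatorname{rank}U_1\le k(L+K)/\Lambda,\qquad\|U_2\|_F\le2\omega\sqrt k.$$

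Finally, (3.5) gives $S_{k-1}-S_\ell=U\Gamma U^T+\sum_{i=\ell}^{k-2}\Delta_i'$, with $\Gamma$ tridiagonal and $\|\Gamma\|\le K$. This differs from $U_1\Gamma U_1^T$ by at most $K\omega k$ in trace norm. The remaining increment $S_k-S_{k-1}$ has rank at most two. ∎

In the opposite direction, every slow step forces a change in $S_k$. As in Byrd and Nocedal [1], we measure change by a determinant, but we evaluate it at an imaginary spectral parameter. Write $t_+=\max(t,0)$ in the sums below.

**Lemma 4** *In the setting of Lemma 2 there is an absolute constant $K_2\ge4$ such that, for $0<\eta\le1$ and $\ell<k$,*
$$\sum_{j=\ell}^{k-2}\Big(\log2-\frac{K_2\eta}{r_j}\Big)_+\le\sum_i\log\Big(1+\frac{\sigma_i(S_k-S_\ell)}\eta\Big)+K\sum_{j=\ell}^{k-1}\Big(\delta_*r_j+\frac{\varepsilon_j}\eta\Big).$$

*Proof.* Put $z=\mathrm i\eta$, $e_j=\delta_*r_j+\varepsilon_j/\eta$ and
$$R_j=z\,u_j^T(z-S_j)^{-1}u_j,\qquad D_j=\det\big((z-S_{j+1})(z-S_j)^{-1}\big).$$
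Then $0<|R_j|\le1$. The determinants are those of finite-rank perturbations of the identity. By multiplicativity and the inequality $|\det(I+Y)|\le\prod(1+\sigma_i(Y))$,
$$-\sum_{j=\ell}^{k-1}\log|D_j|=\log\big|\det\big(I+(S_k-S_\ell)(z-S_k)^{-1}\big)\big|\le\sum_i\log\Big(1+\frac{\sigma_i(S_k-S_\ell)}\eta\Big).\tag{3.8}$$

Fix $j$ and drop this index. Set $g=Su$, $d=u^Tg$ and $\widetilde S=PSP+cww^T$. Schur's formulas give
$$F:=w^T(z-PSP)^{-1}w=z-d-z/R,$$
$$\det\big((z-\widetilde S)(z-S)^{-1}\big)=R(1-cF)=R+c\big(dR+z(1-R)\big).$$
Both $|d|$ and $|z(1-R)|=|z\,u^T(z-S)^{-1}g|$ are at most $\|g\|\le2r+\varepsilon$. The perturbation $\Delta$ multiplies the determinant by a factor of modulus at most $(1+\varepsilon/\eta)^4$. With $R_j'=\max(|R_j|,\frac14)$, we obtain
$$\log|D_j|\le\log R_j'+Ke_j.\tag{3.9}$$

We claim that
$$R_j'R_{j+1}'\le\tfrac14\big(1+K\eta/r_j+Ke_j\big)^2.\tag{3.10}$$
This is immediate unless $|R_j|,|R_{j+1}|>\frac14$, $r\ge\eta$ and $\varepsilon\le\eta/4$, so assume these inequalities. By (3.3), $\|g\|\ge r/2$ and $u_{j+1}=g/\|g\|+O(e_j)$. Also $|F|\le|d|+5\eta\le11\|g\|$. Since $g=du+w$,
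$$R_{j+1}=\frac{d^2+zF/(1-cF)}{\|g\|^2}+O(e_j)=\frac{d^2}{\|g\|^2}+O(\eta/r+e_j).$$

The vector $y=z(z-S)^{-1}u$ satisfies $u^Ty=R$, $\|y\|^2=\operatorname{Re}R$ and $|g^Ty|\le\eta$. Split $u$ into components parallel and orthogonal to $g$. With $t=1-d^2/\|g\|^2$, this gives
$$|R|\le\frac{\eta}{\|g\|}+\sqrt{t|R|},\qquad\text{and hence}\qquad|R|\le t+\frac{2\eta}{\|g\|}.$$
Thus $|R_j|+|R_{j+1}|\le1+O(\eta/r+e_j)$, which proves (3.10).

Since $R_j'\le1$, it follows that
$$-\tfrac12(\log R_j'+\log R_{j+1}')\ge(\log2-K_2\eta/r_j)_+-Ke_j.$$
Sum over $j$ and apply (3.9) and (3.8). ∎

## 4. Local Convergence Rate

We begin with the finite-time bound.

**Theorem 1** *Assume* (A1)–(A4)*. Let $0<\gamma\le\delta$, and suppose that $\|Q(T)\|\le\gamma^m$ for a monic polynomial $Q$ of degree $m$. If $x_0$ is sufficiently close to $x_*$, then the method* (1.3), (2.1) *satisfies*
$$\|x_k-x_*\|\le\big(K\mathcal R(\delta,\gamma)\big)^k\|x_0-x_*\|\qquad\text{for all }k\ge m\log(\delta/\gamma).\tag{4.1}$$
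*The required closeness depends on $m$, $\gamma$, and the constants and neighborhood in the assumptions, but not on the dimension. For the model problem, $x_0$ is arbitrary.*

*Proof.* We prove the inequality in (4.1) whenever (3.4) holds. This suffices, because by (3.1) we may take $\ell=0$ for small $x_0$.

If $\Lambda$ is bounded by an absolute constant, (3.1) gives the result. Otherwise put
$$\lambda=-\frac1k\sum_{j<k}\log r_j,\qquad\bar r=\frac1k\sum_{j<k}r_j.$$
Since $\|x_k\|\le2(\delta e^{-\lambda})^k\|x_0\|$, we must show that $\lambda\ge L-K$. We may assume $\lambda\le L$, so that Lemma 3 applies.

The leading singular values of $S_k-S_\ell$ are at most $4$, and those beyond the rank in Lemma 3 sum to at most $K\omega k$. The $\ell+1$ terms missing from the left side of Lemma 4 contribute at most $k/\Lambda$. Therefore, for $e^{-2L}\le\eta\le1$,
$$\frac1k\sum_{j<k}\Big(\log2-\frac{K_2\eta}{r_j}\Big)_+\le\frac{L+K}\Lambda\log\frac1\eta+\frac KL+K\delta_*\bar r.\tag{4.2}$$

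Integrate (4.2) over this interval against $d\eta$. Since $r_j\le K_2$, we get
$$\frac{(\log2)^2}{2K_2}\,\bar r-e^{-2L}\le\frac KL+K\delta_*\bar r.$$
For small $\delta_*$ this gives $\bar r\le K/L$. Now integrate (4.2) against $d\eta/\eta$. The $j$-th term on the left has integral at least $(2L+\log r_j)\log2-K$. Hence
$$(2L-\lambda)\log2\le\frac{L+K}\Lambda\,2L^2+K.$$
Because $2L^2=\Lambda\log2$, this is $\lambda\ge L-K$. ∎

**Theorem 2** *Assume* (A1)–(A4)*. If $x_0$ is sufficiently close to $x_*$, then*
$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le K\,\mathcal R(\delta,\operatorname{cap}T).$$

*Proof.* Take $x_0$ as in Lemma 2. Note that $\operatorname{cap}T\le\delta/2$. For $\operatorname{cap}T<\gamma\le\delta$, choose $Q$ by (1.5), and then choose $\ell$ with $\sum_{j\ge\ell}\varepsilon_j\le\tau$. Condition (3.4) holds for all large $k$, so the preceding proof applies. Let $\gamma$ decrease to $\operatorname{cap}T$. ∎

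## 5. Sharpness of the Rate

By a *continuous rule* we mean that each $\phi_k$ is a given continuous function of the positive numbers
$$s_j^Tz_j,\qquad s_j^TB_j^\sharp s_j,\qquad z_j^T(B_j^\sharp)^{-1}z_j\qquad(j\le k).$$
This includes BFGS, DFP and every prescribed sequence of parameters.

Our example is a model problem whose run consists of cycles of $N$ steps. In each cycle, one eigenvalue leaves a narrow cluster and is approximately halved at every step. This motion follows a two-variable recurrence of the kind studied by Powell [12]. The main task is to join arbitrarily many cycles while keeping the cluster narrow. Throughout this section, $(1+|\phi|)\delta\le\delta_*$, $N$ is large, and $o(1)$ refers to $N\to\infty$, uniformly in the other data.

For a finitely supported positive measure $\mu$, let $|\mu|$ be its mass and $\hat\mu(z)=\int d\mu(t)/(z-t)$. The zeros of $\hat\mu$ strictly interlace the atoms. Let $\mu^\flat$ have mass $1/|\hat\mu'(\zeta)|$ at each zero $\zeta$. For a probability measure with mean $d$, the first step of the classical Jacobi continued fraction reads
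$$1/\hat\mu(z)=z-d-\widehat{\mu^\flat}(z).\tag{5.1}$$
Here $|\mu^\flat|$ is the variance of $\mu$, and any pair $(d,\mu^\flat)$ determines a probability measure $\mu$.

We use two invertible operations on probability measures. The operation $\mathrm{Tilt}_\chi$ multiplies by a positive function $\chi$ and normalizes. The operation $\mathrm{Shift}_\kappa$ lowers $d$ by $\kappa\ge0$ and keeps $\mu^\flat$. It is a rank-one perturbation of norm $\kappa$, so it moves the atoms down by at most $\kappa$. The unit mass at $t$ is written $[t]$.

Put $\delta'=\delta/2$. Let $\mu$ be the spectral measure of $T/\delta'$ at the current direction $u$, supported in $[0,2]$ and with mean $d$. Then one step acts by
$$\mu_+\propto a^2[0]+h^{-1}(h\mu)^\flat,\qquad h(t)=1+c(d-t),\qquad\frac{\|s_+\|}{\|s\|}\ge\delta'd,\tag{5.2}$$
where, with $d_2=\int t^2(1-\delta't)^{-1}d\mu$,
$$\beta=1+\delta'd+\delta'^2d_2,\quad\theta=1+\phi\delta'^2\big((1-\delta'd)d_2-d^2\big),\quad c=\frac{\delta'\phi\beta}{\theta},\quad a=\frac{\theta(d+\delta'd_2)}{\beta}.\tag{5.3}$$
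Indeed, by (2.2), $s_+$ is proportional to $au+w/\delta'$, and $\|s_+\|/\|s\|\ge\beta-1$. With $F=\widehat{\mu^\flat}$, the spectral measure of $T_+/\delta'$ at $w/\delta'$ has transform
$$\frac{F}{1-cF}=\frac{z-d-1/\widehat{h\mu}(z)}{h(z)},$$
because $\widehat{h\mu}=h\hat\mu+c$. Taking residues gives (5.2). Note that $h\mu$ is a probability measure.

**Lemma 5** *Let $\pi$ be a finitely supported probability measure, and write $\hat\pi=\prod(z-\zeta)/\prod(z-t)$. Let $J$ be a set of consecutive atoms. Delete the factors belonging to $J$ and to the zeros between its atoms, and call the remaining product $g$.*

(i) *The measure $\pi|_J/g$ has mass one, and the part of $\pi^\flat$ at the deleted zeros is $g^{-1}(\pi|_J/g)^\flat$.*

(ii) *If the zero immediately below $J$ is also deleted in forming $g$, that part is $\kappa g^{-1}\mathrm{Shift}_\kappa(\pi|_J/(\kappa g))$, where $\kappa$ is the mass of $\pi|_J/g$.*

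*Proof.* Let $F$ be the transform of $\pi|_J/g$, which is a positive measure by interlacing. Partial fractions give $\hat\pi=gF$ in (i) and $\hat\pi=g(1+F)$ in (ii). Compare the residues of $-1/\hat\pi$, using $F/(1+F)=\kappa/(\kappa/F+\kappa)$ in (ii). ∎

If $\mu\propto[0]+q[\lambda]$, then $\mu_+\propto[0]+q_+[\lambda_+]$. With $\tilde q=qh(\lambda)/h(0)$,
$$\lambda_+=\frac\lambda{1+\tilde q},\qquad q_+=\frac{\tilde q\lambda^2}{(1+\tilde q)^2h(\lambda_+)a^2}.$$
Denote this map, in the coordinates $(\log\lambda,\log q)$, by $\Psi$. For $\lambda\le2$ and $|\log q|\le1$, formulas (5.3) give
$$\Psi(\log\lambda,\log q)=(\log\lambda-\log(1+q),\,-\log q)+O(\delta_*\lambda),\tag{5.4}$$
and the same error bound holds for first derivatives. In particular, $\Psi$ has Lipschitz constant at most $1.2$ in the norm $|x|+10|y|$.

**Lemma 6** *For any $N$ parameter values there is an orbit $(\bar\lambda_j,\bar q_j)$, $0\le j\le N$, of this recurrence, depending continuously on the parameters, with*
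$$\bar\lambda_0=1,\qquad\bar q_N=1,\qquad\bar q_j=1+O(\delta_*),\qquad\bar\lambda_j=2^{-j}(1+O(\delta_*)).$$

*Proof.* Start from $\lambda_0=1$ and $|\log q_0|\le0.1$. By induction, $\lambda_j\le0.6^j$ and $|\log q_j|\le0.2$. Hence $\log q_N=(-1)^N\log q_0+O(\delta_*)$. Its derivative with respect to $\log q_0$ is $(-1)^N+O(\delta_*\sum0.72^j)$. So exactly one $q_0$ gives $q_N=1$, and it depends continuously on the parameters. Summing (5.4) backwards gives $\log\bar q_j=O(\delta_*0.6^j)$. Summing forwards then gives the estimate for $\bar\lambda_j$. ∎

State $j$ of cycle $i$, for $1\le j\le N$, is iterate number $(i-1)N+j-1$. The *reference orbit* of a cycle is the orbit of Lemma 6 for the parameters of the steps leading to its states $1,\dots,N$, with $\phi_{-1}=0$. Let $\bar a_j$ be the value of $a$ along this orbit, and put
$$\Phi_j=\frac{(1-\bar\lambda_j)^2}{(1-\bar\lambda_{j+1})^2(1+\bar q_j)\bar a_j^2}\ge\frac{4^j}2\quad(1\le j<N),\qquad\overline W=\frac2{\Phi_1\cdots\Phi_{N-1}}\le4^N2^{-N^2}.$$

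Set $b=\frac34\,2^{-N}$ and $\varrho=K_4^N2^{-N^2/2}$, where $K_4$ is fixed in Lemma 8. The states will have the form
$$\mu\propto[0]+\Omega+q[\lambda]+W\nu.\tag{5.5}$$
The *cluster* $\nu$ is a probability measure near $1$. The measure $\Omega$, supported in $(0,b)$, contains the eigenvalues left by earlier cycles. Its size is measured by
$$e(\Omega)=b\,\hat\Omega(b)\ge|\Omega|.$$
A cycle has a *good start* if, in state 1:

- $(\log\lambda,\log q)$ is within $N2^{-N}$ of its reference value;
- $e(\Omega)\le2^{-N}$;
- $v=\log(W/\overline W)$ lies in $[-0.01,0.01]$;
- $\nu$ is supported in $[1-\varrho,1+\varrho]$.

Call $\chi$ *admissible* if $\log\chi$ is analytic on $\mathbb D=\{|z-1|<\frac14\}$, real on the real axis, and bounded in modulus by the absolute constant $K_3$ supplied by the next proof.

**Lemma 7** *A cycle with a good start has the following properties.*

(a) *In state $j$, $\|s_+\|/\|s\|\ge\delta2^{-j}/K$.*

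(b) *In state $N$, the number $q_*=W/(1+q+|\Omega|)$ satisfies $\log q_*=v+o(1)$. The next state has the form* (5.5)*, with $e(\Omega)\le2^{-N}$ and $(\log\lambda,\log q)=\Psi(0,\log q_*)+O(2^{-N})$.*

(c) *The cluster part $W'\nu'$ of that next state is obtained from the cluster $\nu$ of state 1 by*
$$W'\nu'=\chi_{2N}\big(\mathrm{Tilt}_{\chi_{2N-1}}\Theta_{N-1}\cdots\Theta_1\nu\big)^\flat,\qquad\Theta_j=\mathrm{Tilt}_{\chi_{2j}}\mathrm{Shift}_{\kappa_j}\mathrm{Tilt}_{\chi_{2j-1}}.\tag{5.6}$$
*The $\chi_j$ are admissible and $0\le\kappa_j\le3^{-N}$. They depend continuously on the initial atoms, their masses and the parameters.*

*Proof.* We show by induction that in states $j<N$ the pair $(\log\lambda,\log q)$ is within $O(N0.6^N)$ of its reference value, and that
$$W\le32\cdot4^{-N},\qquad e(\Omega)=O(2^{-N}),\qquad\operatorname{supp}\nu\subset[1-2^{-N},1+2^{-N}].\tag{5.7}$$
Consider a step from such a state. We apply Lemma 5 to $h\mu$. In estimating $g$, we use the fact that paired interlacing zeros and poles in an interval of length $O(2^{-N})$ contribute a factor $1+O(2^{-N})$ at a fixed distance from that interval.

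*The atom $\lambda$.* By (5.3) and (5.7), $a$ and $h$ agree with their values for $[0]+q[\lambda]$ up to relative errors $O(2^{-N})$. Also $b\le0.39\lambda$. On the disc $|z-\lambda/2|\le\lambda/20$, the transform of $h\mu$ therefore differs from the two-point transform by $O(2^{-N}/\lambda)$. Rouché's theorem and Cauchy's estimate give
$$(\log\lambda_+,\log q_+)=\Psi(\log\lambda,\log q)+O(2^{-N}).$$
By the Lipschitz bound, the deviation from the reference orbit stays $O(N1.2^j2^{-N})$, up to and including state $N$.

*The cluster.* Use Lemma 5(ii) with $J=\operatorname{supp}\nu$. On $\mathbb D$,
$$g(z)=\frac{z-\lambda_+}{z(z-\lambda)}\big(1+O(2^{-N})\big).$$
Thus $\nu_+=\Theta_j\nu$, with $\chi_{2j-1}=h/g$, $\chi_{2j}=1/(gh)$ and $\kappa_j=O(W)$. The total displacement of the support is $O(N4^{-N})$. Moreover
$$\frac{W_+}W=\frac{1+O(2^{-N})}{(1+q)g(1)^2a^2}=\Phi_j\big(1+O(N0.6^N)\big).$$
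Hence $W\le4/\Phi_{N-1}\le32\cdot4^{-N}$ before state $N$, and $W=2e^v(1+o(1))$ in state $N$.

*The measure $\Omega$.* Use Lemma 5(i) with $J=\{0\}\cup\operatorname{supp}\Omega$. On $[0,b]$ we have $g(z)=(1+O(2^{-N}))(z-\lambda_+)/(z-\lambda)$, which lies between positive absolute constants. The probability measure $\pi=(h\mu)|_J/g$ has $\hat\pi(b)\ge1/b$. By (5.1),
$$\widehat{\pi^\flat}(b)\le b-\frac1{\hat\pi(b)}\le b\,(b\hat\pi(b)-1)=b\int\frac{t\,d\pi}{b-t}\le Kb\,e(\Omega).$$
Since $\Omega_+=\pi^\flat/(gha^2)$, we get $e(\Omega_+)\le K4^{j-N}e(\Omega)$. Products of these factors over $j<N$ are bounded by an absolute constant. Interlacing keeps the support in $(0,b)$. This completes the induction.

*The step from state $N$.* We now have $q=1+o(1)$, so $\log q_*=v+o(1)$. All atoms are within $O(2^{-N})$ of $0$ or $1$. Comparison with $[0]+q_*[1]$ near $z=\frac12$ gives the assertion in (b) about the new $\lambda$ and $q$.

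Apply Lemma 5(i) to the cluster. Here $g(z)=(1+O(2^{-N}))(z-\lambda_+)/z$ on $\mathbb D$, and $a$ lies between positive absolute constants. This gives (5.6) with $\chi_{2N-1}=h/g$ and $\chi_{2N}=1/(gha^2)$. Admissibility and continuity follow from the formulas for $g$ and $h$.

Finally apply Lemma 5(i) to $J=\{0\}\cup\operatorname{supp}\Omega\cup\{\lambda\}$. On $[0,\lambda]$ we have $g=\lambda_+(1+O(2^{-N}))$. The resulting probability measure $\pi$ satisfies
$$b\hat\pi(b)=\frac12\Big(1+\frac b{b-\lambda}\Big)+o(1)\le-\frac12.$$
As $\hat\pi$ decreases between consecutive atoms, its largest zero lies below $b$. By (5.1), $\widehat{\pi^\flat}(b)\le3b$. Hence $e(\Omega_+)\le Kb^2\le2^{-N}$, which proves (b).

Assertion (a) follows from (5.2), since $d\ge2^{-j}/K$ in state $j$. ∎

We next solve (5.6) backwards. Call a finitely supported probability measure $\nu$ *narrow* if it is supported in $(1-\varrho,1+\varrho)$ and $|\hat\nu(z)|\le2/\varrho$ for $|z-1|\ge\varrho$.

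**Lemma 8** *Let $K_4$ be large enough. Given admissible $\chi_j$, numbers $\kappa_j\in[0,3^{-N}]$, a narrow $\nu'$ and $0\le W'\le2\cdot4^N2^{-N^2}$, there is a narrow $\nu$ satisfying* (5.6)*. It has one more atom than $W'\nu'$ and depends continuously on these data.*

*Proof.* Start with the probability measure $\pi$ of mean $1-\sum\kappa_j$ for which $\pi^\flat=W'\nu'/\chi_{2N}$. Undo the tilts and shifts in turn, and call the result $\nu$. Only narrowness needs proof.

For admissible $\chi$ and a probability measure $\pi$ supported near $1$,
$$\widehat{\chi\pi}=\chi\hat\pi+E,\qquad E(z)=\int\frac{\chi(t)-\chi(z)}{z-t}\,d\pi(t),\tag{5.8}$$
where $E$ is analytic and $O(1)$ on $|z-1|\le\frac18$. Apply this to $\nu'$ and $1/\chi_{2N}$. By the maximum principle, initially $|\widehat{\pi^\flat}|\le KW'/\varrho$ for $|z-1|\ge\varrho$.

Suppose that at some stage $\pi$ has mean $d=1+o(1)$, that $\pi^\flat$ is supported in $|t-1|<\varrho$, and that $|\widehat{\pi^\flat}|\le\epsilon\le\varrho$ for $|z-1|\ge\varrho$. Then $\pi$ is supported within $o(1)$ of $1$, and its variance is at most $\epsilon\varrho$. Undoing a shift only raises $d$ by $\kappa_j$.

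Undoing a tilt replaces $\pi$ by $\pi_1=\mathrm{Tilt}_\chi\pi$ with $\chi$ admissible. This changes the mean by $O(\epsilon\varrho)$. With $Y=1/\hat\pi=z-d+O(\epsilon)$, formula (5.8) gives
$$\frac1{\hat\pi_1}=\frac{Y\int\chi\,d\pi}{\chi+EY}.$$
Take a small absolute constant $\varrho_0$. On $\varrho\le|z-1|\le\varrho_0$, this function has no poles. It differs there by $O(\epsilon)$ from the same expression with $Y=z-d$, which is analytic on the whole disc $|z-1|\le\varrho_0$.

By interlacing, $\pi_1^\flat$ is therefore supported in $|t-1|<\varrho$. The principal part of the Laurent series of the difference is $-\widehat{\pi_1^\flat}$. Its regular part is $O(\epsilon)$ on $|z-1|=\varrho$, by Cauchy's formula on the outer circle. So the hypothesis persists with $K\epsilon$ in place of $\epsilon$.

Throughout the process, $\epsilon\le K^{2N}W'/\varrho\le\varrho/4$ if $K_4$ is large, and indeed $\epsilon\le2^{-N}\varrho$. The final mean is $1+O(N\varrho^2)$. By (5.1), $|1/\hat\nu|\ge\varrho/2$ for $|z-1|\ge\varrho$, so $\nu$ is narrow. ∎

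**Theorem 3** *Let $0<\gamma\le\delta$, and let $\phi_k$ be chosen by a continuous rule whose values satisfy $(1+|\phi_k|)\delta\le\delta_*$. There is a model problem in a Hilbert space, with $\|T\|\le\delta$ and $\operatorname{cap}T\le\gamma$, and a point $x_0\ne x_*$ within any prescribed distance of $x_*$, such that*
$$\|x_k-x_*\|\ge\big(\mathcal R(\delta,\gamma)/K\big)^k\|x_0-x_*\|\qquad\text{for all }k.\tag{5.9}$$
*The spectrum of $T$ lies in the union of two points and an interval of length $\gamma$. For any prescribed finite number of iterations, such an example exists in finite dimension.*

*Proof.* Among the sufficiently large $N$, take the least with $\varrho\le\gamma/\delta$. Then
$$N\le\sqrt{2\log_2(\delta/\gamma)}+K.\tag{5.10}$$
Fix $\|s_0\|$ and a number $n$ of cycles. Let $\mathcal D$ be the set of the following data:

- parameters $\phi_0,\dots,\phi_{nN-1}$ within the stated bound;
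- for each cycle $i$, the logarithms of $2N$ admissible functions, $N-1$ shifts in $[0,3^{-N}]$, and a number $v_i\in[-0.01,0.01]$.

With locally uniform convergence on $\mathbb D$, the set $\mathcal D$ is convex, metrizable and compact by Montel's theorem.

Given such data, form the reference orbits and put $W_i=e^{v_i}\overline W_i$ and $W_{n+1}=0$. Lemma 8 produces narrow measures $\nu_n,\dots,\nu_1$, where $\nu_i$ solves (5.6) with left side $W_{i+1}\nu_{i+1}$. Run (5.2), with the listed parameters, from
$$\mu_0\propto[0]+\bar q_1[\bar\lambda_1]+W_1\nu_1.$$
Every state has $n+2$ atoms, whose positions and masses depend continuously on the data. In cycle $i$, read (5.5) by assigning the $i-1$ smallest positive atoms to $\Omega$ and the next one to $\lambda$. The set $\mathcal D_i$ of data for which cycle $i$ has a good start is closed. In particular, an atom of $\Omega$ cannot tend to $b$ while $e(\Omega)$ stays bounded, because its limiting mass is positive.

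We define a continuous map of $\mathcal D$ into itself. The new parameters are those which the rule assigns to this run. On $\mathcal D_i$, the new functions and shifts for cycle $i$ are those of Lemma 7(c), and the new $v_i$ is
$$v+\log(\bar q_0'/q_*).$$
Here $v$ and $q_*$ are the actual values in cycle $i$, while $\bar q_0'$ belongs to the next reference orbit ($\bar q_0'=1$ if $i=n$). This number is $O(\delta_*)+o(1)$, so it lies in $[-0.01,0.01]$.

By Dugundji's theorem [4], a continuous map from a closed subset of a metric space into a convex subset of a locally convex space extends continuously with values in that convex set. Extend the components for cycle $i$ from $\mathcal D_i$ to $\mathcal D$ in this way. The Schauder–Tychonoff theorem then gives a fixed point.

At the fixed point the run obeys the rule. Cycle 1 has a good start with cluster part $W_1\nu_1$. Suppose that cycle $i<n$ has a good start with cluster part $W_i\nu_i$. Its listed functions and shifts are then the actual ones, so the next cluster part is $W_{i+1}\nu_{i+1}$. Also $v=v_i$, so the fixed-point equation gives $q_*=\bar q_0'$. By Lemma 7(b), cycle $i+1$ has a good start.

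All $n$ cycles therefore have good starts, and Lemma 7(a) gives
$$\|s_k\|\ge(\delta2^{-N/2}/K)^k\|s_0\|\qquad(k\le nN).\tag{5.11}$$
To realize this run, let $X=L^2(\mu_0)$, let $T$ be multiplication by $\delta't$, let $s_0$ be a constant function, and put $x_0=-(I-T)^{-1}s_0$. Then (5.10) and (5.11) prove the finite-dimensional assertion.

Now let $n\to\infty$ along a subsequence on which $\bar\lambda_1$ converges and $\mu_0$ converges weakly. The limit is supported in two points and $[1-\varrho,1+\varrho]$, so the corresponding $T$ has the required spectrum and capacity.

By (2.2) and induction, $x_k$ is a polynomial in $T$ applied to $x_0$, and the accumulated update of $T$ is a finite sum of outer products of such vectors. Here we use $\beta=-x_k^Ts_k/\|s_k\|^2$. As long as the preceding steps are nonzero, the coefficients depend continuously on finitely many moments $x_0^TT^jx_0$. These moments converge along the subsequence. Hence (5.11) passes to the limit for each $k$ in turn, which proves (5.9). ∎

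## 6. Applications

Consider the least squares function $f(x)=\frac12\|r(x)\|^2$, where $r$ has a Lipschitz continuous second derivative near $x_*$. As in [2, 3, 17], take
$$C(x)=r'(x)^Tr'(x),\qquad y_k^\sharp=(r'(x_{k+1})-r'(x_k))^Tr(x_{k+1}).$$
Then (A1) holds with $p=1$. So does (A3), on writing the difference of Jacobians as an integral of $r''$. For $A_0=0$, the operator $T$ is similar to $-C(x_*)^{-1}G(x_*)$, so $\|T\|$ is the local contraction factor of the Gauss–Newton method. The following results apply to these problems and to any other problem of the form (1.2).

**Theorem 4** *Assume* (A1)–(A4)*, and let $x_0$ be sufficiently close to $x_*$.*

(i) *If the spectrum of $T$ lies within distance $\epsilon\delta$ of $m$ points of $[-\delta,\delta]$, where $0<\epsilon<1$, then for all $k\ge\log(1/\epsilon)$,*
$$\|x_k-x_*\|\le\Big(K\delta\,2^{-\sqrt{\log_2(1/\epsilon)/(2m)}}\Big)^k\|x_0-x_*\|.$$

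(ii) *If $T=t_0I+E$ with $E$ compact, the convergence is r-superlinear. If moreover the problem is the model problem and $\sigma_j(E)\le\delta j^{-s}$ for some $s>0$, then for all large $k$,*
$$\|x_k-x_*\|\le\Big(K\delta\,2^{-\sqrt{(s/2)\log_2k}}\Big)^k\|x_0-x_*\|.$$

*Proof.* For (i), let $Q$ vanish at the $m$ points, and use Theorem 1 with $\gamma=2\delta\epsilon^{1/m}$. If this exceeds $\delta$, use (3.1) instead.

In (ii) the spectrum is countable, so Theorem 2 gives the first assertion. For the second, let $Q$ vanish at $t_0+t_j$, where $t_1,\dots,t_m$ are the eigenvalues of $E$ of largest modulus. Then
$$\|Q(T)\|\le\prod_{j\le m}2\sigma_j(E)\le\big(2\delta(e/m)^s\big)^m.$$
Apply Theorem 1 with $m=\lfloor k/(s\log k)\rfloor$. ∎

Part (i) takes effect after a number of iterations that does not depend on $n$, however many eigenvalues each cluster contains. In part (ii), the initial approximation may have the wrong scale in infinitely many directions, so the compactness hypothesis of [7] need not hold.

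## 7. Conclusions

Under (A1)–(A4), the worst-case local r-factor of the structured Broyden family with unit steps is $\delta\,2^{-\sqrt{\frac12\log_2(\delta/\gamma)}}$, up to absolute constant factors. Unit steps therefore exploit clustering of the spectrum, but in the worst case much less than exact line searches do. The upper bound holds for all parameters allowed by (A4), and the lower bound holds for each continuous rule in that range.

The slow runs of Theorem 3 are finely tuned, and we make no claim about typical starting points. Large initial errors, unbounded parameters such as those of the SR1 update, and the SQP iteration treated in [17] are not covered.
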